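# The Exact Price of Unknown Delays in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an adversarial bandit algorithm loses by not knowing the sequence of delays. Let $\mathfrak V(d)$ be the minimax regret with $k$ arms and $n$ rounds when the delay sequence $d$ is given in advance. We prove that one anytime algorithm, with no information about $d$, has regret at most
$$(\rho+o(1))\,\mathfrak V(d)+4\sqrt{kn}+\mathcal O(\min\{\mathfrak V(d),\sigma\log k\})$$
on every sequence. Here $\sigma$ is the largest number of simultaneously pending observations, and $o(1)$ depends only on $k$ and vanishes as $k\to\infty$. The leading constant is $\rho=\gamma\sqrt{\pi/2}\approx1.638$, where $\gamma$ is Davis's constant for stopped Brownian motion. We also prove that $\rho$ cannot be reduced, even if the learner is given the horizon, full information, and each delay at action time. The upper bound is never of larger order than the skipping bound of Zimmert and Seldin (2020), and it can be of order $n^{1/2}$ where theirs is of order $n^{2/3}$.

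## 1 Introduction

A bandit learner often has to act while the outcomes of earlier actions are still pending. A recommender, for instance, serves new visitors before it learns whether earlier ones made a purchase. Such a learner faces two difficulties: its information is late, and it does not know the schedule on which that information will arrive. This paper measures the second difficulty.

For a constant delay $d$ and an oblivious adversary, Cesa-Bianchi et al. (2016) identified the regret up to a logarithmic factor. Thune et al. (2019) and Bistritz et al. (2019) allowed variable delays and obtained bounds in terms of the total delay $D$. Zimmert and Seldin (2020) gave an anytime algorithm that needs no knowledge of the delays and has regret $\mathcal O(\sqrt{kn}+\mathfrak S(d))$, where
$$\mathfrak S(d)=\min_{S\subset[n]}\Big(|S|+\sqrt{D_{\bar S}\log k}\Big),\qquad D_{\bar S}=\sum_{t\notin S}d_t .$$
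Masoudian et al. (2022) showed that this skipping bound has the right order when the delays are non-increasing. Other work has added data-dependent and high-probability guarantees (György and Joulani, 2021) and guarantees for stochastic losses (Masoudian et al., 2022, 2024). As far as we know, the skipping bound remains the best published adversarial guarantee expressed through the delays alone.

**Table 1.** Guarantees without advance knowledge of the delay sequence. The terms $o(1)$ refer to $k\to\infty$.

| Benchmark | Bound | Reference |
|---|---|---|
| Total delay | $4\sqrt{kn}+\sqrt{8D\log k}$ | Zimmert and Seldin (2020) |
| Skipping | $4\sqrt{kn}+10\max\{\mathfrak S(d),2\log k\}$ | Zimmert and Seldin (2020) |
| | $\Omega(\mathfrak S(d))$ for non-increasing delays | Masoudian et al. (2022) |
| Minimax regret of $d$ | $(\rho+o(1))\mathfrak V(d)+4\sqrt{kn}+\mathcal O(\min\{\mathfrak V(d),\sigma\log k\})$ | Theorem 1 |
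| | The coefficient of $\mathfrak V(d)$ is at least $\rho-o(1)$ | Theorem 2 |

We compete directly with $\mathfrak V(d)$, which lies below every valid regret bound expressed through the delays. Our contributions, summarized in Table 1, are these:

1. We prove that an anytime algorithm attains $\mathfrak V(d)$ with leading constant $\rho+o(1)$ on all delay sequences simultaneously.
2. We prove a matching lower bound. With many arms, the price of not knowing the delay sequence is therefore exactly $\rho$.
3. As a tool, we turn any full-information algorithm into a bandit algorithm at an additive cost of $4\sqrt{kn}$. Its delay-dependent guarantee is preserved with coefficient one.

The conversion is efficient. The full-information algorithm that attains $\rho$ comes from a minimax argument, and we do not have an efficient version of it.

The constant $\gamma$ is due to Davis (1976). Harvey et al. (2020) showed that the optimal anytime regret with two experts and no delays is $\gamma\sqrt n/2$. This is $\rho$ times the fixed-horizon value $\sqrt{n/(2\pi)}$, and their adversary exploits the freedom to end the game. In our lower bound the horizon is known and the number of arms is large.

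We borrow several other ideas. Updating in order of arrival follows Joulani et al. (2016); see also Ryabchenko et al. (2026). Our loss estimator is the delay-adapted estimator of Jin et al. (2022). The surrogate losses resemble the distance penalty of Cutkosky and Orabona (2018). Bounding adversarial regret through a Bayesian problem follows Russo and Van Roy (2016) and Bubeck et al. (2015). The link between entropy and the variation of a posterior appears in Neyman (2013). De Meyer (2010) showed that martingales of maximal variation are asymptotically driven by Brownian motion, a phenomenon related to our Lemma 5.

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the results and explains where the constant comes from. Section 5 proves them from five lemmas, whose proofs are in the supplementary material. Section 6 lists open questions.

## 2 Problem setting

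There are $k\ge2$ arms. Before play, the environment fixes a horizon $n$, losses $\ell_1,\dots,\ell_n\in[0,1]^k$, and integer delays $d=(d_1,\dots,d_n)$ with $0\le d_t\le n-t$. In round $t$ the learner chooses $A_t\in[k]$. The pair $(t,\ell_{t,A_t})$ is reported at the end of round $t+d_t$. The regret is
$$\mathfrak R_n=\mathbb E\sum_{t=1}^n\ell_{t,A_t}-\min_{i\in[k]}\sum_{t=1}^n\ell_{t,i}.$$
Our learner knows neither $n$ nor $d$. Its benchmark is $\mathfrak V(d)=\inf\sup_\ell\mathfrak R_n$, where the infimum is over bandit algorithms designed for the given $d$.

**Some technical definitions.** Round $t$ is pending during $I_t=\{t,\dots,t+d_t\}$. We put
$$\sigma=\max_s|\{t:s\in I_t\}|\le1+\max_td_t .$$
For a nonnegative sequence $\nu$, let $\nu(I)=\sum_{s\in I}\nu_s$, and let $|\nu|$ be its total mass. We write $\Delta$ for the probability simplex on $[k]$, $\mathbf e_i$ for its vertices, and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

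A *forecaster* is a deterministic full-information algorithm for binary losses $z_t\in\{0,1\}^k$. It maps $t$ and the messages $(s,d_s,z_s)$ with $s+d_s<t$ to a point $x_t\in\Delta$. Its regret, and the minimax value for known $d$, are
$$R(d,z)=\max_i\sum_{t=1}^n\langle x_t-\mathbf e_i,z_t\rangle,\qquad \mathfrak U(d)=\min_{\text{forecasters}}\max_zR(d,z).$$
The marginal distributions of the actions of a bandit algorithm define a forecaster with the same regret. Hence $\mathfrak U(d)\le\mathfrak V(d)$.

Finally, $\gamma\approx1.3069$ is the positive root of
$$\psi(y)=e^{y^2/2}-y\int_0^ye^{u^2/2}\,du,$$
and $\rho=\gamma\sqrt{\pi/2}$.

## 3 Algorithm

Algorithm 1 lets a forecaster choose every sampling distribution. The forecaster is fed binary surrogate losses. These are produced by Follow the Regularized Leader (FTRL) with the $\frac12$-Tsallis entropy (Audibert and Bubeck, 2009), which processes the real observations as they arrive.

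> **Algorithm 1: Bandit play from a forecaster**
>
> **Input:** a forecaster. **Initialize** $\hat L=0$ and $j=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Obtain $x_t$ from the forecaster and draw $A_t\sim x_t$.
> 2. For each $s$ with $s+d_s=t$, in increasing order:
>    - Increase $j$ by one and set $q_j=\arg\min_{p\in\Delta}\ \langle p,\hat L\rangle-2(1+\sqrt j)\sum_i\sqrt{p_i}$.
>    - For all $i$, set $z_{s,i}=\mathbb I\{x_{s,i}\ge q_{j,i}\}$ and $\hat\ell_{s,i}=\ell_{s,i}\,\mathbb I\{A_s=i\}/\max\{x_{s,i},q_{j,i}\}$.
>    - Add $\hat\ell_s-z_s$ to $\hat L$, and report $z_s$ to the forecaster as the loss of round $s$.

### 3.1 Intuition behind the surrogate losses

In order of arrival, FTRL faces no delay. However, its distribution $q_j$ is computed too late to be played. Playing $x_s$ instead costs at most the total variation distance between the two, which equals $\langle x_s-q_j,z_s\rangle$. We charge $z_s$ to the forecaster and credit the same vector to FTRL. When their regrets against a common arm are added, the surrogate loss of that arm cancels, and what remains pays for the distance.

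### 3.2 Choice of the forecaster

For any prior on delays, losses and the comparator arm, we analyze the rule that plays the posterior distribution of the comparator. Minimax duality then gives one forecaster that satisfies the same bound on every instance and every horizon (Lemma 1). This is the input to Algorithm 1 in Theorem 1.

## 4 Main results

### 4.1 Adaptation to each delay sequence

Define
$$\theta=\min\{1/2,(\log k)^{-1/3}\},\qquad \lambda=\frac{1+\theta}{1-\theta},\qquad \kappa_k=\frac{\lambda^2}{(1-k^{-\theta^2/2})^2}.$$
The factor $\kappa_k$ is bounded over $k\ge2$ and equals $1+\mathcal O((\log k)^{-1/3})$. It is large for small $k$, where we have not tried to optimize it.

**Theorem 1.** *For every $k$ there is a forecaster with which Algorithm 1 satisfies, for all horizons, delays and losses,*
$$\mathfrak R_n\le4\sqrt{kn}+\kappa_k\Big(\rho\,\mathfrak U(d)+3\min\{\mathfrak U(d),\sigma\log k\}\Big).$$
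*In particular, the bound holds with $\mathfrak V(d)$ in place of $\mathfrak U(d)$.*

For bounded delays, the term with the minimum does not grow with $n$. The following proposition, proved in Section 7.2, relates the theorem to skipping.

**Proposition 1.** *Let $S\subset[n]$, and let $(w_t)_{t\notin S}$ be positive weights with $\sum_{t\notin S:\,s\in I_t}w_t\le1$ for every $s$. Then*
$$\mathfrak U(d)\le|S|+\sqrt{\frac{\log k}2\sum_{t\notin S}\frac1{w_t}} .$$

Let $1/w_t$ be the number of $t'\notin S$ with $I_{t'}\cap I_t\ne\varnothing$. These weights are admissible, and $\sum_{t\notin S}1/w_t\le n+2D_{\bar S}$. Thus
$$\mathfrak U(d)\le\mathfrak S(d)+\sqrt{n\log(k)/2},$$
and Theorem 1 implies the rate of Zimmert and Seldin (2020).

The gain can be polynomial. Split $n=m^3$ rounds into $m$ periods of length $m^2$. Report the first $m$ rounds of each period at the end of that period, and all other rounds immediately. There are $m^2$ rounds with delay at least $m^2-m$, so $\mathfrak S(d)=\Omega(n^{2/3})$. Giving these rounds weight $1/(2m)$ and the others weight $1/2$ shows that $\mathfrak U(d)\le\sqrt{2n\log k}$. Theorem 1 then gives regret $\mathcal O(\sqrt{kn})$.

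### 4.2 Optimality of the leading constant

Let $\zeta_k$ be the expected maximum of $k$ independent standard normal variables. Recall that $\zeta_k/\sqrt{2\log k}\to1$.

**Theorem 2.** *Fix $k$. Suppose that an algorithm satisfies*
$$\mathfrak R_n\le c\,\mathfrak V(d)+c'\big(\sqrt n+\max_td_t\big)\tag{1}$$
*on all instances, where $c,c'\ge0$ may depend on $k$. Then*
$$c\ge\rho\,\frac{\zeta_k}{\sqrt{2\log k}}.$$
*This holds even if the algorithm knows $n$, receives entire loss vectors as its delayed feedback, and is told $d_t$ before it acts in round $t$.*

The bound of Theorem 1 implies (1) with $c=\kappa_k\rho$. The two theorems therefore match.

**Corollary 1.** *Let $\rho_k$ be the infimum of all $c$ for which some bandit algorithm without knowledge of $d$ satisfies (1) with some $c'$. Then*
$$\lim_{k\to\infty}\rho_k=\gamma\sqrt{\pi/2}.$$

### 4.3 Intuition behind the constant

Think of the evidence about the best arm as a Brownian motion $W$. After about $2\log k$ units of Brownian time that arm is identified, so the adversary has this much time to distribute over the game. If $T$ units pass while a round is pending and $T$ is small, the round costs about $\frac12\mathbb E|W_T|$.

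When the delays are public, the adversary can always distribute the time deterministically. This gives $\mathbb E|W_T|=\sqrt{2/\pi}\sqrt T$. When they are hidden, it can release an observation at a stopping time, and $\mathbb E|W_T|$ can approach $\gamma\,\mathbb E\sqrt T$. The ratio of the two constants is $\rho$.

The difficulty in Theorem 2 is that an adversary with public delays might also beat $\sqrt{2/\pi}$, by using non-Gaussian evidence. We prevent this by nesting pending intervals on many scales. At most of these scales, any martingale is close to a Brownian motion with locally constant speed.

## 5 Analysis

We first prove the general guarantee for Algorithm 1. Facts 1–4 refer to the standard tools collected in Section 7.1.

**Theorem 3.** *For every forecaster, Algorithm 1 satisfies*
$$\mathfrak R_n\le\max_zR(d,z)+4\sqrt{kn}.$$
*Consequently, $\mathfrak U(d)\le\mathfrak V(d)\le\mathfrak U(d)+4\sqrt{kn}$.*

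*Proof.* The claim is trivial for $k>n$, so assume $k\le n$. Generate $A_t$ from $x_t$ and an independent uniform variable $U_t$. The order $s_1,\dots,s_n$ in which rounds are processed is deterministic, and every message available in round $s_j$ is processed before $s_j$. By induction, $x_{s_j}$, $q_j$ and $z_{s_j}$ are functions of $U_{s_1},\dots,U_{s_{j-1}}$. Conditionally on these variables, $A_{s_j}\sim x_{s_j}$.

Work under this conditioning and drop the time indices. Let $\bar\ell=\mathbb E\hat\ell$. Then $\bar\ell_i\le\ell_i$ and $q_i\bar\ell_i=\min\{x_i,q_i\}\ell_i$, so
$$\langle x,\ell\rangle-\langle q,\bar\ell\rangle\le\sum_i(x_i-q_i)_+=\langle x-q,z\rangle .$$
For the best arm $i^*$ this gives
$$\langle x-\mathbf e_{i^*},\ell\rangle\le\underbrace{\langle x-\mathbf e_{i^*},z\rangle}_{(A)}+\underbrace{\langle q-\mathbf e_{i^*},\bar\ell-z\rangle}_{(B)} .$$

The terms $(A)$ sum to at most $\max_zR(d,z)$ on every sample path.

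For the terms $(B)$, note that $\hat\ell_i-z_i\ge-1$ and $\mathbb E(\hat\ell_i-z_i)^2\le1/q_i$. Indeed, if $x_i<q_i$, the second moment is $\ell_i^2x_i/q_i^2$. Otherwise it is $\ell_i^2/x_i-2\ell_i+1$, which is convex in $\ell_i$ and at most $1/x_i$ at both $\ell_i=0$ and $\ell_i=1$. By Fact 4 and $\sum_i\sqrt{q_i}\le\sqrt k$, the expected sum of the terms $(B)$ is at most
$$2(1+\sqrt n)(\sqrt k-1)+\sqrt k\,(2\sqrt n-1)\le4\sqrt{kn}.\qquad\square$$

### 5.1 Upper bound

Let $\Phi$ be the standard normal distribution function, and set
$$g(u)=\tfrac\gamma2\sqrt{\min\{u,1\}}+\min\{u,1\},\qquad h(u)=2\Phi(\sqrt u/2)-1 .$$
Both functions are concave, non-decreasing and zero at zero. Define
$$G_d(b)=\max_{|\nu|\le b}\sum_{t=1}^ng(\nu(I_t)),\qquad H_d(b)=\max_{|\nu|\le b}\sum_{t=1}^nh(\nu(I_t)),\qquad b_\pm=2\lambda^{\pm1}\log k .$$
We give the proof of the theorem first and then state the two lemmas it uses.

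*Proof of Theorem 1.* Put $v=\min\{u,1\}$. Since $e^{-y^2/2}\ge1-y^2/2$,
$$h(u)\ge h(v)\ge\sqrt{v/(2\pi)}\,(1-v/24).$$
It follows that $g(u)\le\rho h(u)+1.03v$ and $v\le\min\{2.62h(u),u\}$. We also have $\sum_t\nu(I_t)\le\sigma|\nu|$. Therefore
$$G_d(b_+)\le\rho H_d(b_+)+3\min\{H_d(b_+),\lambda\sigma\log k\}.$$
Concavity of $h$ and Lemma 2 give
$$H_d(b_+)\le\lambda^2H_d(b_-)\le\frac{\lambda^2\,\mathfrak U(d)}{1-k^{-\theta^2/2}} .$$
The forecaster of Lemma 1 thus satisfies
$$R(d,z)\le\kappa_k\big(\rho\,\mathfrak U(d)+3\min\{\mathfrak U(d),\sigma\log k\}\big).$$
Theorem 3 completes the proof. $\square$

**Support lemmas for Theorem 1.** The first lemma concerns hidden delays and the second concerns public ones.

**Lemma 1.** *One forecaster satisfies $R(d,z)\le G_d(b_+)/(1-k^{-\theta^2})$ for all $n$, $d$ and $z$.*

**Lemma 2.** *Every delay sequence satisfies $\mathfrak U(d)\ge(1-k^{-\theta^2/2})H_d(b_-)$.*

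### 5.2 Lower bound

Fix $0<\gamma'<\gamma$. By Fact 1, there is a stopping time $\tau$ of a standard Brownian motion $W$, with values in a finite set $\{1,\dots,K\}$, such that $\mathbb E|W_\tau|\ge\gamma'\,\mathbb E\sqrt\tau$. Take positive integers $m,L,w,N$ and put $Q=(mK+1)^2$. The instance is drawn before play and consists of $N$ independent copies of the following block.

**Cells and probes.** A *cell* of level $j\in\{0,\dots,L\}$ is an interval $((a-1)Q^j,aQ^j]\subset(0,Q^L]$ with $a$ an integer. A cell $C$ of level $j\ge1$ has children $C_0,\dots,C_{Q-1}$, numbered from left to right.

Draw one Brownian motion $B$ on $[0,Q^L]$. For each cell $C$ of level $j\ge1$ and each $f\in\{0,\dots,m-1\}$, restart $B$ at the left end of $C_{fK+1}$. Apply Brownian scaling so that the children have unit length, and multiply by a fresh fair sign. Let $\tau_{C,f}$ be the value of $\tau$ on this path. It defines the level-$j$ *probe*
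$$J=C_{fK+1}\cup\dots\cup C_{fK+\tau_{C,f}},$$
which has the integer weight $w_J=wQ^{(j-1)/2}$. For a fixed cell, the variables $\tau_{C,f}$ are independent copies of $\tau$.

We write $B(J)$ for the increment of $B$ over $J$, and likewise for other processes. Put $X_J=\operatorname{sign}B(J)$ and $X=\sum_Jw_JX_J$.

**Delays and losses.** The block is divided into slots $x=1,\dots,Q^L$. Slot $x$ contains $w_J$ rounds for each probe $J$ with left endpoint $x-1$. It ends with a *closing round* that has zero delay and zero losses. All rounds of a probe $(x-1,y]$ are reported at the closing round of slot $y$. Their losses are
$$\ell_{t,i}=(1-\xi_iX_J)/2,$$
where $\xi_1,\dots,\xi_k$ are independent fair signs drawn once per block. The length $n_0$ of a block is deterministic, and $n_0=\mathcal O(w)$ for fixed $m,K,L$.

**The value of a block.** Let $J_t$ be the probe of round $t$. For the closing round of slot $x$, let $J_t=(x-1,x]$. With the probes held fixed, define
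$$\Gamma=\sup_M\sum_{t\in\text{block}}\mathbb E|M(J_t)| .$$
The supremum is over martingales $(M_x)_{x=0}^{Q^L}$ on finite probability spaces with $M_0=0$ and $\mathbb EM_{Q^L}^2\le1$. Thus $\Gamma$ is a function of the random probes, and $0<\Gamma\le n_0$.

*Proof of Theorem 2.* Suppose first that delays are not announced. Apply Lemma 4 with $\eta=\sqrt{8\log(k)/N}/\|\Gamma\|_2$, and then Theorem 3. As $N\to\infty$,
$$\mathbb E\,\mathfrak V(d)\le(\tfrac12+o(1))\sqrt{2N\log k}\,\|\Gamma\|_2+4\sqrt{kNn_0}.$$
All delays are at most $n_0$. Average (1) over the instance, use Lemma 3, divide by $\sqrt N/2$, and let $N\to\infty$. This gives
$$\zeta_k\|X\|_2\le c\sqrt{2\log k}\,\|\Gamma\|_2+(8c\sqrt k+2c')\sqrt{n_0}.$$
Insert the bounds on $\|X\|_2$ and $\|\Gamma\|_2$ from Lemmas 3 and 5, and divide by $wLmQ^{L/2-1}$. Let $w\to\infty$, then $L\to\infty$, and then $m\to\infty$. We obtain
$$\zeta_k\,\mathbb E|W_\tau|\le c\sqrt{2\log k}\,\sqrt{2/\pi}\;\mathbb E\sqrt\tau .$$
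Letting $\gamma'\uparrow\gamma$ proves the claim.

To allow announced delays, we pad the instance with idle rounds of zero loss and zero delay. The endpoints of a level-$j$ probe are multiples of $Q^{j-1}$ and lie strictly inside its cell. Hence two probes are either disjoint, or one lies strictly inside the other.

For $j=1,\dots,L$ in turn, insert idle rounds just before the closing round that reports each level-$j$ probe. Insert enough of them that the time from the first round of the probe to its report equals the largest value this time can take at level $j$. Other probes of level at most $j$ are unaffected. Finally, pad each block to a fixed length, which is still $\mathcal O(w)$.

The delay of a probe round now depends only on its level and its position among the rounds of that probe. Idle rounds in slot $y$ come after the probe rounds of that slot, and their number is determined by the probes that have ended by $y$. Announcements therefore reveal nothing about $X_J$ before the rounds of $J$ have been played, and Lemma 3 is unchanged.

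A forecaster that knows $d$ can run a separate copy of Hedge on the idle rounds. Padding thus increases $\mathfrak U(d)$ by at most $\sqrt{n\log(k)/2}$. This is $\mathcal O(\sqrt{Nw})$ and disappears in the same limits. $\square$

**Support lemmas for Theorem 2.** All three lemmas refer to the instance without padding. The first bounds the regret of an uninformed learner.

**Lemma 3.** *Every algorithm, even one that knows $n$ and receives entire loss vectors, has average regret $(\frac12+o(1))\zeta_k\sqrt N\|X\|_2$ as $N\to\infty$. Moreover,*
$$\|X\|_2\ge wLmQ^{L/2-1}\,\mathbb E|W_\tau| .$$

The other two bound the regret of an informed learner.

**Lemma 4.** *Let $\Gamma_1,\dots,\Gamma_N$ be the values of the blocks. For every realization of $d$ and every $\eta>0$,*
$$\mathfrak U(d)\le\frac{\log k}\eta+\frac\eta8e^{\eta n_0}\sum_{b=1}^N\Gamma_b^2 .$$

**Lemma 5.** *There is a constant $\Lambda$, depending only on $m$ and $K$, such that*
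$$\|\Gamma\|_2\le Q^L+wQ^{L/2-1}\Big(\Lambda+L\Big[1+\sqrt{2/\pi}\,\big(m\,\mathbb E\sqrt\tau+\sqrt{mK}\big)\Big]\Big).$$

## 6 Discussion

Bandit feedback adds at most $4\sqrt{kn}$ to the full-information value of a delay sequence. When this term and $\sigma\log k$ are of lower order and $k$ is large, ignorance of the sequence multiplies the value by at most $\gamma\sqrt{\pi/2}+o(1)$. No algorithm guarantees a smaller factor, and learning each delay at action time does not help.

Three questions remain. The first is whether an efficient forecaster attains $\rho$; Theorem 3 would immediately turn it into an efficient bandit algorithm. The second is the value of $\rho_k$ for fixed $k$. The third is whether the term $\min\{\mathfrak U(d),\sigma\log k\}$ can be removed from Theorem 1.

## 7 Supplementary material

### 7.1 Standard tools

**Fact 1** (Davis, 1976)**.** *If $W$ is a Brownian motion with respect to a filtration and $T$ is a finite stopping time, then $\mathbb E|W_T|\le\gamma\,\mathbb E\sqrt T$. For each $0<\gamma'<\gamma$, some stopping time $\tau$ of the natural filtration, with finitely many positive integer values, has $\mathbb E|W_\tau|>\gamma'\,\mathbb E\sqrt\tau$.*

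*Proof.* Davis proved that $\gamma$ is the best constant in this inequality for Brownian stopping times. We check the two variations needed here.

For a general filtration, let $U(x,u)=\sqrt u\,\psi(x/\sqrt u)/\psi'(\gamma)$. This function solves $U_u+\frac12U_{xx}=0$ and has $U(0,u)<0$. Since $\psi$ is even and concave, $U(x,u)\ge|x|-\gamma\sqrt u$. Apply optional stopping to the local martingale $U(W_u,u+\varepsilon)$ along a localizing sequence, use Fatou's lemma, and let $\varepsilon\to0$.

For the second claim, Davis's result gives $T$ with $\mathbb E|W_T|>\gamma'\,\mathbb E\sqrt T$. By Fatou's lemma and dominated convergence, $\min\{r,(\lfloor rT\rfloor+1)/r\}$ has the same property for a large integer $r$. Rescale time by $r$. $\square$

**Fact 2.** *Let $\mathcal D$ be a set of delay sequences and $\phi:\mathcal D\to\mathbb R$. Suppose that for every finitely supported prior on triples $(d,z,i^*)$ with $d\in\mathcal D$, some forecaster satisfies*
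$$\mathbb E\sum_t\langle x_t-\mathbf e_{i^*},z_t\rangle\le\mathbb E\,\phi(d).$$
*Then one forecaster satisfies $R(d,z)\le\phi(d)$ for all $d\in\mathcal D$ and all $z$.*

*Proof.* The set of forecasters is a product of simplices, one for each history, so it is compact and convex. Each triple imposes a closed constraint that is affine in finitely many coordinates. By the minimax theorem, any finitely many constraints can be satisfied together. By compactness, all of them can. $\square$

**Fact 3** (Skorokhod embedding)**.** *Let $(\mathcal G_s)_{s=0}^r$ be a filtration on a finite probability space. In each case below, it can be realized together with a filtration $\mathcal H$, an $\mathcal H$-Brownian motion $W$, and finite stopping times $0=T_0\le\dots\le T_r$ with $\mathcal G_s\subset\mathcal H_{T_s}$, so that the stated conclusion holds.*

*(a) For a martingale $M$ with $M_0=0$: $M_s=W_{T_s}$ and $\mathbb ET_r=\mathbb EM_r^2$.*

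*(b) For a supermartingale $Y\ge1$: the process $\tilde Y_u=Y_0e^{W_u-u/2}$ satisfies $Y_s=\tilde Y_{T_s}$, and $\tilde Y_u\ge1$ for all $u\le T_r$.*

*Proof.* Include in $\mathcal H_0$ the atom of $\mathcal G_0$ and a supply of independent uniform variables. Suppose that the atom of $\mathcal G_{s-1}$ has been generated. The conditional law of the next value has finite support and some mean $\bar y$. It is a mixture of laws with mean $\bar y$, each supported on at most two points of that support.

In case (b), first wait until $\tilde Y$ descends to $\bar y$. This happens because $\tilde Y_u\to0$. In both cases, then choose a component of the mixture at random and wait until $W$, respectively $\tilde Y$, hits its support. Optional stopping gives the correct hitting probabilities. Finally, draw the atom of $\mathcal G_s$ conditionally on the previous atom and the value reached.

In (a), Wald's identity gives the expected duration. In (b), the path never goes below the smallest support point, which is at least one. $\square$

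**Fact 4.** *Let $c_1,\dots,c_n\in[-1,\infty)^k$ and $\beta_j=1+\sqrt j$. Let $q_j$ minimize $\langle p,\sum_{l<j}c_l\rangle-2\beta_j\sum_i\sqrt{p_i}$ over $\Delta$. Then, for every $i^*$,*
$$\sum_{j=1}^n\langle q_j-\mathbf e_{i^*},c_j\rangle\le2\beta_n(\sqrt k-1)+\sum_{j=1}^n\frac1{\sqrt j}\sum_iq_{j,i}^{3/2}c_{j,i}^2 .$$

*Proof.* Put $\Psi_j(p)=\langle p,\sum_{l<j}c_l\rangle+2\beta_{\min\{j,n\}}(\sqrt k-\sum_i\sqrt{p_i})$. Optimality of $q_j$ and monotonicity of $\beta_j$ imply
$$\Psi_{j+1}(p)\ge\Psi_j(q_j)+\langle p,c_j\rangle+\beta_j\sum_i\frac{(\sqrt{p_i}-\sqrt{q_{j,i}})^2}{\sqrt{q_{j,i}}} .$$
In each coordinate, maximizing a quadratic in $\sqrt p$ gives
$$(q-p)c-\beta_j\frac{(\sqrt p-\sqrt q)^2}{\sqrt q}\le\frac{q^{3/2}c^2}{\beta_j+\sqrt q\,c}\le\frac{q^{3/2}c^2}{\sqrt j}.$$
Hence $\langle q_j,c_j\rangle\le\min\Psi_{j+1}-\min\Psi_j+j^{-1/2}\sum_iq_{j,i}^{3/2}c_{j,i}^2$. Sum over $j$, using $\min\Psi_1=0$ and $\min\Psi_{n+1}\le\Psi_{n+1}(\mathbf e_{i^*})$. $\square$

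### 7.2 Proofs for the upper bound

*Proof of Lemma 1.* We verify the hypothesis of Fact 2. Fix a finitely supported prior, and let $\bar n$ be its largest horizon. Let $\mathcal F_s$ be generated by $\min\{n,s+1\}$ and the messages received by the end of round $s$. Put $p_{s,i}=\mathbb P(i^*=i\mid\mathcal F_s)$. On $\{t\le n\}$, the history determines $p_{t-1}$, and the forecaster plays $x_t=p_{t-1}$.

*Step 1: regret and the posterior.* Let $e_t=t+d_t$ for $t\le n$. For $t>n$, let $e_t=t-1$, $z_t=0$ and $I_t=\varnothing$. Then $e_t$ is a stopping time and $z_t$ is $\mathcal F_{e_t}$-measurable. With $Y_s=1/p_{s,i^*}$,
$$
\begin{aligned}
\mathbb E\langle p_{t-1}-\mathbf e_{i^*},z_t\rangle&=\mathbb E\langle p_{t-1}-p_{e_t},z_t\rangle\\
&\le\mathbb E\sum_i(p_{e_t,i}-p_{t-1,i})_+=\mathbb E\Big(1-\frac{Y_{e_t}}{Y_{t-1}}\Big)_+ .
\end{aligned}\tag{2}
$$

We have $Y_s\ge1$ and $\mathbb E[Y_s\mid\mathcal F_s]\le k$. Moreover, $Y$ is a supermartingale for the filtration $\mathcal G_s$ generated by $\mathcal F_s$ and $i^*$. To see this, take an atom $E$ of $\mathcal F_{s-1}$ and sum over the atoms $E'\subset E$ of $\mathcal F_s$ that are compatible with $i^*=i$:
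$$\mathbb E[Y_s\mid E,i^*=i]=\sum_{E'}\frac{\mathbb P(E')}{\mathbb P(E,i^*=i)}\le\frac{\mathbb P(E)}{\mathbb P(E,i^*=i)}=Y_{s-1}.$$
Embed $Y$ by Fact 3(b), and put $\nu_s=T_s-T_{s-1}$.

*Step 2: the cost of one round.* Let $W'$ be $W$ restarted at $T_{t-1}$. Then $u=\nu(I_t)=T_{e_t}-T_{t-1}$ is a stopping time for the shifted filtration, and $Y_{e_t}/Y_{t-1}=e^{W'_u-u/2}$. With $v=\min\{u,1\}$,
$$(1-e^{W'_u-u/2})_+\le(-W'_v)_++v .$$
For $u\le1$ this follows from $1-e^y\le-y$. For $u>1$ the right side is at least one. Since $v$ is bounded, $\mathbb E(-W'_v)_+=\frac12\mathbb E|W'_v|$. By Fact 1, the quantity in (2) is at most $\mathbb E\,g(\nu(I_t))$.

*Step 3: the remaining time.* Let $r_s=T_{\bar n}-T_{s-1}$. If $r_s>u$ for a fixed number $u$, then $\tilde Y_{T_{s-1}+u}\ge1$. The inequalities of Markov and Jensen give
$$\mathbb P(r_s>u\mid\mathcal F_{s-1})\le\mathbb E[Y_{s-1}^\theta\mid\mathcal F_{s-1}]\,e^{-\theta(1-\theta)u/2}\le k^\theta e^{-\theta(1-\theta)u/2}.$$
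For $u=jb_+$, the right side equals $k^{\theta-\theta(1+\theta)j}$. Hence, with the case $j=0$ being trivial,
$$\mathbb P(r_s>jb_+\mid\mathcal F_{s-1})\le k^{-\theta^2j}\qquad(j=0,1,\dots).\tag{3}$$

*Step 4: summation.* Let $G_s$ be the maximum of $\sum_tg(\mu(I_t))$ over nonnegative $\mu$ supported on $[s]$ with $|\mu|\le b_+$. This sequence is non-decreasing, with $G_0=0$ and $G_{\bar n}=G_d(b_+)$. The sets $I_t\cap[s]$ are $\mathcal F_{s-1}$-measurable, and therefore so is $G_s$.

Cut $\nu$ into pieces of mass at most $b_+$, starting from the end. Formally, let $\nu^j_s$ be the length of $[r_{s+1},r_s]\cap[jb_+,(j+1)b_+]$. Then $\nu=\sum_{j\ge0}\nu^j$, and $\nu^j$ is supported on the initial segment $\{s:r_s>jb_+\}$. Subadditivity of $g$ yields
$$\sum_tg(\nu(I_t))\le\sum_{j\ge0}\sum_tg(\nu^j(I_t))\le\sum_{j\ge0}\sum_{s=1}^{\bar n}(G_s-G_{s-1})\,\mathbb I\{r_s>jb_+\}.$$
By (3), the expectation of the right side is at most $\mathbb E\,G_d(b_+)/(1-k^{-\theta^2})$. Apply Fact 2 to the set of all delay sequences of all lengths. $\square$

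*Proof of Lemma 2.* Take $\nu$ attaining $H_d(b_-)$, with $|\nu|=b_-$. Draw $i^*$ uniformly. Given $i^*$, draw independent normal variables $\omega_{s,i}$ with mean $\nu_s\mathbb I\{i=i^*\}$ and variance $\nu_s$. Set
$$z_{t,i}=\mathbb I\Big\{\sum_{s\in I_t}\omega_{s,i}\le\nu(I_t)/2\Big\}.$$
For any forecaster, $x_t$ depends only on $(\omega_s)_{s<t}$. Given $i^*$, it is therefore independent of $z_t$. The mean loss of each other arm exceeds that of $i^*$ by $h(\nu(I_t))$. The expected regret is thus at least
$$\sum_th(\nu(I_t))\,(1-\mathbb Ex_{t,i^*}).$$

Let $\mathbb E_0$ refer to the model in which all means are zero. The likelihood ratio of the model $i^*=i$ is $Z_i=\exp(\sum_s\omega_{s,i}-b_-/2)$. Consequently,
$$\mathbb Ex_{t,i^*}\le\frac1k\mathbb E_0\max_iZ_i\le\frac1k\big(k\,\mathbb E_0Z_1^{1+\theta}\big)^{\frac1{1+\theta}}=k^{-\frac\theta{1+\theta}}e^{\theta b_-/2}=k^{-\frac{\theta^2}{1+\theta}}\le k^{-\theta^2/2}.\qquad\square$$

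*Proof of Proposition 1.* Use Fact 2 with $\mathcal D=\{d\}$ and the posterior forecaster from the proof of Lemma 1. Let $\mu_s\ge0$ be the expected decrease of Shannon entropy from $p_{s-1}$ to $p_s$. Then $|\mu|\le\log k$ and $\mathbb E\,\mathrm{KL}(p_{t+d_t}\|p_{t-1})=\mu(I_t)$. By (2) and Pinsker's inequality, round $t$ costs at most $\min\{1,\sqrt{\mu(I_t)/2}\}$. Use the first bound on $S$. On the other rounds, apply Cauchy–Schwarz together with $\sum_{t\notin S}w_t\mu(I_t)\le|\mu|$. $\square$

### 7.3 Proofs for the lower bound

*Proof of Lemma 3.* Consider a probe $J=(x-1,y]$ of level $j$. The auxiliary sign used to define $\tau_{C,f}$ is independent of the signed path to which $\tau$ is applied. Hence $X_J$ is a fair sign. It depends only on that auxiliary sign and on the increments of $B$ after $x-1$.

The messages available during slot $x$ depend only on $B$ up to $x-1$, the auxiliary signs of earlier probes, the signs $\xi_i$, and earlier blocks. Thus $X_J$ is independent of the pair formed by the learner's action and $\xi$. Every algorithm has expected loss $1/2$ in each probe round.

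Indexing blocks by $b$, the average regret is therefore
$$\tfrac12\,\mathbb E\max_i\sum_{b=1}^N\xi_i^{(b)}X^{(b)} .$$
The vectors $(\xi_i^{(b)}X^{(b)})_{i\in[k]}$ are bounded, centered and i.i.d., with covariance $\|X\|_2^2$ times the identity. The first claim follows from the multivariate central limit theorem. The expectations converge because the normalized maxima have bounded second moments.

For the second claim, $B_{x-1}$ is centered and independent of $X_J$. The increment after the stopping time $y$ has conditional mean zero. Hence
$$\mathbb E[X_JB_{Q^L}]=\mathbb E|B(J)|=Q^{(j-1)/2}\,\mathbb E|W_\tau| .$$
There are $mQ^{L-j}$ probes of level $j$, so $\mathbb E[XB_{Q^L}]=wLmQ^{L-1}\mathbb E|W_\tau|$. Apply Cauchy–Schwarz with $\|B_{Q^L}\|_2=Q^{L/2}$. $\square$

*Proof of Lemma 4.* We use Fact 2 with $\mathcal D=\{d\}$. Fix a prior, and let the forecaster choose an arm minimizing $\mathbb E[z_{t,i}\mid\mathcal F_{t-1}]$. Its expected regret is at most
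$$\mathbb E\max_i\sum_t\delta_{t,i},\qquad\text{where }\delta_{t,i}=\mathbb E[z_{t,i}\mid\mathcal F_{t-1}]-z_{t,i}.$$

Fix an arm $i$ and a block, and condition on the earlier blocks. Let $Z=\sum_{t\in\text{block}}\delta_{t,i}$, and let $M_x$ be its conditional expectation at the end of slot $x$. Then $M_0=0$ and $M_{Q^L}=Z$.

Suppose that $J_t=(x-1,y]$. Messages arrive only at closing rounds, so $\mathcal F_{t-1}$ is the information at the end of slot $x-1$. Both $\delta_{t,i}$ and $M(J_t)$ are centered given this information, and $\delta_{t,i}$ is known at the end of slot $y$. Therefore
$$\mathbb E[\delta_{t,i}Z]=\mathbb E[\delta_{t,i}M(J_t)]=\mathbb E[(\tfrac12-z_{t,i})M(J_t)]\le\tfrac12\mathbb E|M(J_t)| .$$
Summing over the block gives $\|Z\|_2^2\le\frac12\Gamma\|Z\|_2$, so $\mathbb EZ^2\le\Gamma^2/4$. Since $Z$ is centered and $|Z|\le n_0$, Taylor's theorem yields
$$\mathbb Ee^{\eta Z}\le\exp(\eta^2e^{\eta n_0}\Gamma^2/8).$$
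Iterate this bound over the blocks, and use $\mathbb E\max_iV_i\le\eta^{-1}\log\sum_i\mathbb Ee^{\eta V_i}$ with $V_i=\sum_t\delta_{t,i}$. $\square$

*Proof of Lemma 5.* Hold the probes fixed and take a martingale $M$ from the definition of $\Gamma$. By Fact 3(a), we may write $M_x=W_{T_x}$ with $\mathbb ET_{Q^L}\le1$.

*Step 1: one probe.* Let $J$ be the probe indexed by $(C,f)$, and restart $W$ at the time corresponding to the left end of $J$. Call the result $W'$. The quantity $v=\tau_{C,f}T(C_0)$ is already known at that time, because $C_0$ precedes $J$. Hence $\mathbb E|W'_v|=\sqrt{2/\pi}\,\mathbb E\sqrt v$. Applying Fact 1 between the smaller and the larger of the stopping times $v$ and $T(J)$ gives
$$\mathbb E|M(J)|\le\sqrt{2/\pi}\,\mathbb E\sqrt v+\gamma\,\mathbb E\sqrt{|T(J)-v|}.$$
The sum of these terms over the probes of $C$ is at most $\mathbb EF_C(a)$, where $a=(T(C_0),\dots,T(C_{Q-1}))$ and
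$$F_C(a)=\sum_{f=0}^{m-1}\left(\sqrt{\frac{2\tau_{C,f}\,a_0}\pi}+\gamma\,\Big|\sum_{r=1}^{\tau_{C,f}}(a_{fK+r}-a_0)\Big|^{1/2}\right).$$

*Step 2: one cell.* For $a\in\mathbb R_+^Q$ with average $\bar a$, define
$$\varepsilon(a)=\sqrt{\bar a}-\frac1Q\sum_r\sqrt{a_r}\ \ge0,\qquad\Theta_C=1+\sqrt{2/\pi}\sum_f\sqrt{\tau_{C,f}} .$$
We claim that, for some $\Lambda=\Lambda(m,K)$,
$$F_C(a)\le\Theta_C\sqrt{\bar a}+\Lambda\,\varepsilon(a).\tag{4}$$
Both sides are homogeneous of degree $1/2$, so assume $\bar a=1$. The set where $F_C(a)\ge\Theta_C$ is compact. It excludes the all-ones vector, at which $F_C=\Theta_C-1$. That vector is the only zero of $\varepsilon$, so $\varepsilon$ is bounded away from zero on this set, while $F_C$ is bounded. This proves (4). One constant serves all cells, because $(\tau_{C,f})_f$ has at most $K^m$ possible values.

*Step 3: all levels.* Write $\mathcal C_j$ for the cells of level $j$, and let $P_j=Q^{j/2}\sum_{C\in\mathcal C_j}\sqrt{T(C)}$. Multiply (4) by $Q^{(j-1)/2}$ and sum over $\mathcal C_j$. Since $\bar a=T(C)/Q$, the right side becomes
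$$Q^{j/2-1}\sum_{C\in\mathcal C_j}\Theta_C\sqrt{T(C)}+\frac\Lambda Q(P_j-P_{j-1}).$$
Over $j=1,\dots,L$, the second terms telescope to at most $\Lambda Q^{L/2-1}\sqrt{T_{Q^L}}$. For the first terms, use Cauchy–Schwarz and $\sum_{C\in\mathcal C_j}T(C)=T_{Q^L}$. Now take expectations, using $\mathbb E\sqrt{T_{Q^L}}\le1$. Each of the $Q^L$ closing rounds contributes at most one, so
$$\Gamma\le Q^L+wQ^{L/2-1}\left(\Lambda+\sum_{j=1}^L\Big(Q^{j-L}\sum_{C\in\mathcal C_j}\Theta_C^2\Big)^{1/2}\right).$$

Finally, let the probes be random again. All $\Theta_C$ have the same law and $|\mathcal C_j|=Q^{L-j}$, so each of the $L$ square roots has norm $\|\Theta_C\|_2$. The variables $\sqrt{\tau_{C,f}}$ within a cell are independent and have variance at most $K$. Therefore
$$\|\Theta_C\|_2\le1+\sqrt{2/\pi}\,\big(m\,\mathbb E\sqrt\tau+\sqrt{mK}\big).$$
The triangle inequality completes the proof. $\square$
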